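# Instability, Root Clusters and the Worst-Case Complexity of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method finds all roots of every normalized complex polynomial of degree $d$ from a small set of starting points that depends only on $d$. The number of iterations it needs in the worst case has remained undetermined. For accuracy $\varepsilon$, the best bound known to us is $O(d^4\log^2d+d^3\log^2d\,\log(1/\varepsilon))$, against a lower bound quadratic in $d$. We prove that $(1+o(1))\,d^2\log(1/\varepsilon)+O(d^2)$ iterations suffice, with no assumption on the separation or multiplicity of the roots. At high accuracy this is optimal, including the leading constant. Each root is found in a number of steps nearly linear in $d$. For random roots the total is $O(d^2+d\log\log(1/\varepsilon))$, which removes a factor $\log^4d$ from the known bound. The proof adapts an idea from the analysis of singular statistical models: we treat the Newton map as an unstable perturbation of a geometrically convergent operator, and control the perturbation only on annuli.

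## 1 Introduction

Let $\mathcal P_d$ be the set of monic polynomials of degree $d\ge2$ whose roots $\alpha_1,\dots,\alpha_d$ lie in the closed unit disk. Newton's method iterates the map
$$N(z)=z-p(z)/p'(z).$$
It converges quadratically near a simple root, but its global behavior is much harder to quantify. The map has poles, it can have attracting cycles, and it slows down near clusters of roots. We determine how many steps the undamped method needs, in the worst case, to find all the roots.

### 1.1 Ideal operators and unstable perturbations

Our approach comes from Ho et al. (2020), who study iterative estimators in singular statistical models. There, Newton's method on the population loss converges geometrically to a degenerate optimum. Its sample version differs from it by an error that blows up near that optimum. Ho et al. observe that this error need only be controlled on an annulus whose inner radius is the desired accuracy. A separate condition then prevents the iterates from escaping.

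A cluster of roots is a perturbed multiple root, so the same plan is natural for polynomials. The obstacle is that clusters can be nested at many scales, and an annulus around one root can contain poles of $N$. The perturbation then has no uniform bound, so we bound it in mean square.

### 1.2 Past work on the global behavior of Newton's method

Smale (1981) and Kim and Sutherland (1994) analyze modified Newton methods that follow the continuous Newton flow in controlled steps. For the undamped method, Manning (1992) shows how to find one root. Hubbard, Schleicher and Sutherland (2001) construct $O(d\log^2d)$ starting points from which all roots of every $p\in\mathcal P_d$ are found.

Schleicher (2023) bounds the total length of $d$ such orbits, one for each root, both in the worst case and for separated roots. Bilarev, Aspenberg and Schleicher (2016) obtain a nearly quadratic bound for independent uniform roots, and note that order $d^2$ is unavoidable for starting points of this kind. These results, listed in Table 1, leave the worst-case exponent of $d$ between two and four.

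### 1.3 Our contributions

We show that the exponent is two and identify the leading constant. The bound adapts to the polynomial through the logarithmic energy of its roots, so it also improves the results for separated and random roots. In addition, we bound each orbit separately. This matters because one does not know in advance which starting points will succeed.

| Roots | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| Arbitrary | $d^4\log^2d+d^3\log^2d\log\frac1\varepsilon$ | $d^2\log\frac1\varepsilon$ | $d^2\log\frac1{d\varepsilon}$ |
| $\Delta$-separated | $d^3\log^2d\log\frac d\Delta$ | $d^2\log\frac4\Delta$ | $d^2\log\frac1{d\Delta}$ |
| Independent uniform | $d^2\log^4d$ | $d^2$ | $d^2$ |

**Table 1.** Total number of iterations, up to constants. The upper bounds in the last two rows carry an additional term $d\log\log(1/\varepsilon)$.

**Organization.** Section 2 gives an example and the definitions. Section 3 states the general results, and Section 4 specializes them. Section 5 discusses what remains open. All proofs are in the appendices.

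**Notation.** The letter $C$ denotes an absolute constant whose value may vary. Logarithms are natural, roots are listed with multiplicity, and $\varepsilon\in(0,1/4]$ throughout. We write $\mathbb D$ for the open unit disk and $z_t=N^t(z_0)$ for an orbit.

## 2 Motivation and problem set-up

### 2.1 A vignette on a single cluster

For $p(z)=z^d-r^d$, the Newton map is
$$N(z)=\Big(1-\frac1d\Big)z+\frac{r^d}{d\,z^{d-1}}.$$
The first term is the Newton map of a $d$-fold root, which contracts geometrically. The second blows up at the origin but is small for $|z|\ge2r$. In the terminology of Ho et al., this is a fast operator with an unstable perturbation. An orbit crosses the annulus $2r\le|z|\le1$ in about $d\log(1/r)$ steps, so $d$ orbits need about $d^2\log(1/r)$. We will see that no configuration of roots is substantially worse.

Every $p\in\mathcal P_d$ behaves in this way outside the unit disk. For $|z|>1$, the map $a\mapsto1/(z-a)$ sends $\overline{\mathbb D}$ onto a disk, which is convex. Hence $p'(z)/p(z)=d/(z-a)$ for some $a=a(z)\in\overline{\mathbb D}$, and
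$$N(z)=\Big(1-\frac1d\Big)z+\frac ad. \tag{1}$$

### 2.2 Problem set-up

**Settling time and cost.** Let $n_\varepsilon(z_0,\alpha)$ be the least $n$ such that $|z_t-\alpha|\le\varepsilon$ for all $t\ge n$, with value $\infty$ if there is none. For a finite set $\mathcal S$ of starting points, define
$$\mathrm{Cost}_{\mathcal S}(p,\varepsilon)=\sum_{j=1}^d\min_{z\in\mathcal S}n_\varepsilon(z,\alpha_j).$$
Our bounds involve the truncated potentials
$$H_j(\varepsilon)=\sum_{i=1}^d\log\frac1{\max\{|\alpha_i-\alpha_j|,\varepsilon\}}\ \le\ d\log\frac1\varepsilon.$$

**Basins.** Suppose the roots are simple. The immediate basin $U$ of a root $\alpha$ is the component containing $\alpha$ of the set of points whose orbits converge to $\alpha$. Different roots have disjoint basins, and $N:U\to U$ is a proper holomorphic map. By a theorem of Przytycki (1989), $U\subset\mathbb C$ is simply connected.

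Fix a conformal map $\varphi:\mathbb D\to U$ with $\varphi(0)=\alpha$. Let $\lambda$ and $\operatorname{dist}_U$ be the hyperbolic density and distance on $U$, of curvature $-1$. Let $\delta(z)$ be the Euclidean distance from $z$ to $\partial U$. We use four standard consequences of the theorems of Schwarz–Pick and Koebe (see Pommerenke, 1992).

- **(H1)** The map $N$ does not increase $\operatorname{dist}_U$.
- **(H2)** We have $\lambda\ge1/(2\delta)$. Hence $\log\delta$ is 2-Lipschitz for $\operatorname{dist}_U$, and $|z'-z|\le\delta(z)\,(e^{2\operatorname{dist}_U(z,z')}-1)$.
- **(H3)** If $z\in U$ and $|z'-z|\le\theta\,\delta(z)$ with $\theta<1$, then $z'\in U$ and $\operatorname{dist}_U(z,z')\le\log\frac{1+\theta}{1-\theta}$.
- **(H4)** We have $|\varphi'(0)|\le4\delta(\alpha)$ and
$$\frac{|w|}{(1+|w|)^2}\le\frac{|\varphi(w)-\alpha|}{|\varphi'(0)|}\le\frac{|w|}{(1-|w|)^2}.$$

**Definition 1.** A point $z_0\in U$ is *$\tau$-admissible* for $\alpha$ if $|z_0|\le6$ and $\operatorname{dist}_U(z_0,N(z_0))\le\tau$.

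By (H1), every step of such an orbit has hyperbolic length at most $\tau$.

## 3 General convergence results

### 3.1 Results for a single orbit

**Theorem 1.** *Let $p\in\mathcal P_d$ have simple roots, and fix $\varepsilon$ and $\tau\ge1+\log d$. There are weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$ such that every point $z_0$ that is $\tau$-admissible for $\alpha_j$ satisfies*
$$n_\varepsilon(z_0,\alpha_j)\le H_j(\varepsilon)+5d+C\omega_j\,d\,\tau^3\Big(\log\frac1\varepsilon+\tau\log d\Big)+C\Big(\tau+\log\log\frac1\varepsilon\Big).$$

The term containing $\omega_j$ is the price of instability. Since the weights sum to at most one, the $d$ orbits together pay it only once. The proof is in Appendix A.1.

**Outline of proof.** The ideal operator is the time-one map of the Newton flow $\dot z=-p/p'$, which divides $p$ by $e$. To compare $N$ with it, put $w_i=(z-N(z))/(z-\alpha_i)$. Then $\sum_iw_i=1$ and $p(N(z))/p(z)=\prod_i(1-w_i)$. Since $\log|1-w|\le-\operatorname{Re}w+|w|^2/2$, we obtain
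$$\log\frac{|p(N(z))|}{|p(z)|}\le-1+\frac12\,\sigma(z)^2\,|N(z)-z|^2,\qquad \sigma(z)^2:=\sum_{i=1}^d\frac1{|z-\alpha_i|^2}. \tag{2}$$

The weight $\sigma^2$ blows up at every root. However, each of its $d$ terms has only a logarithmic integral over an annulus around the corresponding root. We charge the perturbation at each step to this integral (Lemma 3). An orbit that leaves the annuli through an inner boundary is trapped by a cluster, and has already reached the required accuracy (Lemma 2).

**Relation to prior work.** The use of orbits with bounded hyperbolic steps, and the idea that each step occupies area in its basin, are due to Schleicher (2023). He uses area to count all the steps. Here the steps are counted by the decrease of $\log|p|$, and area pays only for the perturbation in (2).

### 3.2 Results for all roots

With $\tau_0=1+\log d$, define
$$\mathcal S_d=\Big\{z\in\frac{\mathbb Z+i\mathbb Z}{6d\tau_0}\ :\ 2-\frac2d\le|z|\le2+\frac8d\Big\}.$$
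This set has $O(d\log^2d)$ points. It is a variant of the sets of Hubbard et al. (2001) and Schleicher (2023), with a larger constant and a short analysis.

**Theorem 2.** *For every $p\in\mathcal P_d$, possibly with multiple roots, there are points $z^1,\dots,z^d\in\mathcal S_d$ such that, for every $\varepsilon$, the times $n_j=n_\varepsilon(z^j,\alpha_j)$ satisfy*
$$\sum_{j=1}^dn_j\le\sum_{j=1}^dH_j(\varepsilon)+Cd^2+Cd\log^3d\,\log\frac1\varepsilon, \tag{3}$$
$$\max_jn_j\le Cd\log^3d\,\Big(\log\frac1\varepsilon+\log^2d\Big). \tag{4}$$
*In particular, $\mathrm{Cost}_{\mathcal S_d}(p,\varepsilon)\le(d^2+Cd\log^3d)\log(1/\varepsilon)+Cd^2$.*

The proof is in Appendix A.2.

**Counting unsuccessful orbits.** Iterate every point of $\mathcal S_d$ for the number of steps in (4). The resulting list contains an $\varepsilon$-approximation of each root. The whole computation uses $O\big(d^2\log^5d\,(\log(1/\varepsilon)+\log^2d)\big)$ Newton steps.

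**Tightness of Theorem 2.** Proposition 1 in Appendix B gives a polynomial whose cost is at least $d(d-1)\log\frac1{3d\varepsilon}$. Therefore
$$\sup_{p\in\mathcal P_d}\mathrm{Cost}_{\mathcal S_d}(p,\varepsilon)=\Theta\Big(d^2\log\frac1\varepsilon\Big)\qquad\text{for }\varepsilon\le(3d)^{-2}.$$
The ratio of the left side to $d^2\log(1/\varepsilon)$ tends to one when $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$. By the same proposition, no fixed set of polynomially many starting points has a smaller leading constant.

## 4 Concrete results for specific root configurations

The proofs for this section are in Appendix D.

### 4.1 Separated roots

When the roots are simple, the main term is given by the discriminant, whose modulus is $|\operatorname{Disc}p|=\prod_{i\ne j}|\alpha_i-\alpha_j|$.

**Corollary 1.** *If the roots of $p\in\mathcal P_d$ have minimum distance $\Delta>0$, then*
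$$\mathrm{Cost}_{\mathcal S_d}(p,\varepsilon)\le\log\frac1{|\operatorname{Disc}p|}+C\Big(d^2+d\log^3d\,\log\frac2\Delta+d\log\log\frac1\varepsilon\Big).$$
*In particular, the cost is $O(d^2\log(4/\Delta)+d\log\log(1/\varepsilon))$.*

### 4.2 Random roots

**Corollary 2.** *Let the roots be drawn independently from a law on $\overline{\mathbb D}$ that gives every disk of radius $r$ mass at most $Ar^a$, where $A,a>0$. With probability at least $1-1/d$,*
$$\mathrm{Cost}_{\mathcal S_d}(p,\varepsilon)\le C_{A,a}\Big(d^2+d\log\log\frac1\varepsilon\Big)\qquad\text{for all }\varepsilon.$$

This covers the uniform laws on the disk, the circle and an interval. Proposition 1(b) shows that the order $d^2$ cannot be improved.

## 5 Discussion

At high accuracy, the worst-case cost of Newton's method agrees to leading order with its cost on a single cluster. Along admissible orbits, poles and nested clusters contribute only lower-order terms.

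Three limitations should be noted. First, we do not know whether the powers of $\log d$ in (4) are necessary. Second, we count iterations in exact arithmetic, and make no claim to improve on root-finders based on factorization (Pan, 2002). Third, our lower bounds concern starting points chosen independently of $p$. The complexity of schemes that create new orbits adaptively is a separate question.

## Appendix A. Proofs of main results

### A.1 Proof of Theorem 1

#### Notation and lemmas

Fix $\alpha=\alpha_j$, its basin $U=U_j$, and a $\tau$-admissible point $z_0$. Let $h(z)=\operatorname{dist}_U(z,\alpha)$, and let $\gamma_t$ be the hyperbolic geodesic from $z_t$ to $z_{t+1}$. Define
$$\eta=\frac{\varepsilon}{6e^{4\tau+8}(2d)^{120\tau}},\qquad \mathcal A=\bigcap_{i=1}^d\big\{z:\ \eta/2\le|z-\alpha_i|\le4e^{2\tau}\big\}.$$
Let $T$ be the first time $t$ with $h(z_t)\le\tau+2$. Let $T'$ be the smaller of $T$ and the first time at which $z_t$ is within $\eta$ of some root. For $t<T$, the curve $\gamma_t$ lies in $\{h>2\}$.

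The following three lemmas are proved in Appendix C.

**Lemma 1 (Basic estimates).**

(a) *If $h(z)\ge1$, then $h(N(z))\le h(z)-1/2$.*

(b) *If $h(z)\ge1$, then $|p'(z)/p(z)|\le10\lambda(z)$. Thus $\log|p|$ changes by at most $10L$ along a curve of hyperbolic length $L$ in $\{h\ge1\}$.*

(c) *For all $t$, we have $|z_t|\le2e^{2\tau}$.*

(d) *We have $n_\varepsilon(z_0,\alpha)\le T+C(\tau+\log\log(1/\varepsilon))$.*

**Lemma 2 (No escape).** *If $T'<T$, then $|z_t-\alpha|\le\varepsilon/2$ for all $t\ge T'$.*

**Lemma 3 (Accumulated perturbation).** *With $s_t=\sigma(z_t)|z_{t+1}-z_t|$, we have*
$$\sum_{t<T'}\min\{s_t,1\}^2\le C\tau^2\int_{U\cap\mathcal A}\sigma^2\,dA.$$

#### Main argument

**Step 1: descent.** Put $\Lambda=\log(8e^{2\tau}/\eta)$, so that $\Lambda\le C(\log(1/\varepsilon)+\tau\log d)$. Integrating each term of $\sigma^2$ over its own annulus gives $\int_{\mathcal A}\sigma^2\,dA\le2\pi d\Lambda$. Since the basins are disjoint, the weights
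$$\omega_j=\frac1{2\pi d\Lambda}\int_{U_j\cap\mathcal A}\sigma^2\,dA$$
sum to at most one.

For $t<T'$, apply (2) if $s_t\le1$, and Lemma 1(b) otherwise. In both cases,
$$\log|p(z_{t+1})|-\log|p(z_t)|\le-1+11\tau\min\{s_t,1\}^2.$$
We sum over $t$, and use Lemma 3 and $|p(z_0)|\le7^d$. This gives
$$t\le d\log7-\log|p(z_t)|+C\omega_j\,d\,\tau^3\Lambda\qquad\text{for all }t\le T'. \tag{5}$$

**Step 2: a circle on which $p$ is not small.** Let $r$ be uniform on $[\varepsilon/2,\varepsilon]$. For every $b\ge0$,
$$\mathbb E\log|r-b|\ge\log\max\{b,\varepsilon\}-3.$$
Indeed, if $b\ge3\varepsilon/2$, then $|r-b|\ge b/3$. Otherwise the expectation is at least its value at the midpoint $b=3\varepsilon/4$, which is $\log(\varepsilon/4)-1$, and $1+\log6<3$.

On the circle $|z-\alpha|=r$ we have $|p(z)|\ge\prod_i\big|r-|\alpha_i-\alpha|\big|$. Hence there is a circle $\mathcal C$ centered at $\alpha$, of radius $r_*\in[\varepsilon/2,\varepsilon]$, such that
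$$\log|p|\ge-M\ \text{ on }\mathcal C,\qquad M:=H_j(\varepsilon)+3d.$$

**Step 3: conclusion.** Let $n=n_\varepsilon(z_0,\alpha)$. We may assume $n\ge1$. We may also assume $T\ge1$, by Lemma 1(d) and the inequality $H_j(\varepsilon)+5d>0$.

Suppose first that $|z_t-\alpha|\le r_*$ for all $t\ge T'$. Then $n\le T'$. Since $|z_{n-1}-\alpha|>\varepsilon$, some $\gamma_t$ with $n-1\le t<T'$ meets $\mathcal C$. Lemma 1(b) gives $\log|p(z_t)|\ge-M-10\tau$. The theorem follows from (5), since $n\le t+1$ and $3+\log7<5$.

Suppose instead that $|z_t-\alpha|>r_*$ for some $t\ge T'$. Lemma 2 forces $T'=T$. The connected set $\mathcal B=\{h\le\tau+2\}$ contains both $\alpha$ and $z_t$, so it meets $\mathcal C$.

Since $2<h(z_T)\le\tau+2$, any point of $\partial\mathcal B$ can be joined to $z_T$ within $\{h\ge1\}$ by two radial geodesics and an arc of $\{h=1\}$. Their total length is at most $2(\tau+1)+\pi\sinh1\le8\tau$. The maximum principle and Lemma 1(b) now give
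$$-M\le\max_{\mathcal B}\log|p|\le\log|p(z_T)|+80\tau.$$
Applying (5) with $t=T$, followed by Lemma 1(d), completes the proof. ∎

### A.2 Proof of Theorem 2

We need one further lemma, also proved in Appendix C.

**Lemma 4 (Starting points).** *Let $p\in\mathcal P_d$ have simple roots. Each root has a $(3+\log d)$-admissible point $z\in\mathcal S_d$ with $\delta(z)\ge1/(3d\tau_0)$.*

**Simple roots.** Apply Theorem 1 to these points with $\tau=3+\log d$. The bounds $\omega_j\le1$ and $H_j(\varepsilon)\le d\log(1/\varepsilon)$ give (4). Summing over $j$ and using $d\log^5d\le Cd^2$ gives (3).

**Multiple roots.** Choose $p_k\in\mathcal P_d$ with simple roots $\alpha_j^k\to\alpha_j$. Since $\mathcal S_d$ is finite, we may pass to a subsequence along which the points $z^j$ from Lemma 4 do not depend on $k$. Fix $\varepsilon$. By (4), we may pass to a further subsequence along which the settling times are constants $m_j$. These satisfy (3) and (4) for $p$, because $H_j(\varepsilon)$ is continuous in the roots. It remains to show that $n_\varepsilon(z^j,\alpha_j)\le m_j$.

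Let $z_t^k$ and $z_t$ be the orbits of $z^j$ for $p_k$ and $p$. Away from the roots of $p$, the Newton maps converge locally uniformly in the spherical metric. By induction and Lemma 1(c), the points $z_t$ are finite and $z_t^k\to z_t$, up to and including the first time that $z_t$ is a root of $p$.

By (H2) and Lemma 4, the distance from $z_t^k$ to the boundary of its basin is at least $e^{-2\tau t}/(3d\tau_0)$. The same lower bound holds for its distance to $\alpha_i^k$ whenever $i\ne j$. Hence, if the limit orbit hits a root, that root is $\alpha_j$, and the orbit stays there. In either case $|z_t-\alpha_j|\le\varepsilon$ for all $t\ge m_j$. ∎

## Appendix B. Tightness of general results

**Proposition 1.**

(a) *Let $\mathcal S\subset\mathbb C$ be finite and nonempty, and let $\varepsilon\le1/(2d)$. There is a polynomial $p\in\mathcal P_d$, with roots at least $4\varepsilon$ apart, such that*
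$$\mathrm{Cost}_{\mathcal S}(p,\varepsilon)\ge d(d-1)\log\frac1{6d\,|\mathcal S|^{1/2}\varepsilon}.$$
*For $\mathcal S=\mathcal S_d$, the logarithm can be replaced by $\log\frac1{3d\varepsilon}$.*

(b) *If $d\ge8$, then every $p\in\mathcal P_d$ has $\mathrm{Cost}_{\mathcal S_d}(p,\varepsilon)\ge d(d-1)\log(11/9)$.*

The separation in part (a) ensures that no orbit can serve two roots.

*Proof.* Suppose all roots lie within $r$ of a point $c$, and put $y_t=|z_t-c|$. Rescaling (1) gives $y_{t+1}+r\ge(1-1/d)(y_t+r)$ whenever $y_t>r$. To come within $\varepsilon$ of a root, the orbit must reach $y_t\le r+\varepsilon$. Since $\log\frac d{d-1}\le\frac1{d-1}$, this takes at least
$$(d-1)\log\frac{y_0+r}{2r+\varepsilon} \tag{6}$$
steps. Part (b) follows with $c=0$, $r=1$ and $y_0\ge7/4$.

For part (a), a comparison of areas gives a point $c$ with $|c|\le1/2$ at distance at least $1/(2|\mathcal S|^{1/2})$ from $\mathcal S$. Take $r=d\varepsilon$ and $p(z)=(z-c)^d-r^d$. Its roots are at least $2r\sin(\pi/d)\ge4\varepsilon$ apart, and (6) applies to each of them. For $\mathcal S_d$, take $c=0$, so that $y_0\ge1$. ∎

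## Appendix C. Proofs of auxiliary results

### C.1 Proof of Lemma 1

Let $B=\varphi^{-1}\circ N\circ\varphi$. Since $\alpha$ is simple, $B(0)=B'(0)=0$, and therefore $|B(w)|\le|w|^2$.

(a) We have $h(\varphi(w))=\log\frac{1+|w|}{1-|w|}$, so $h(N(z))\le\log\cosh h(z)$. For $h\ge1$, the decrease $h-\log\cosh h$ is at least $\log\frac2{1+e^{-2}}>\frac12$.

(b) By part (a), $\operatorname{dist}_U(z,N(z))\ge1/2>\log(3/2)$. Using (H3) with $\theta=1/5$, and then (H2), gives
$$|p(z)/p'(z)|=|N(z)-z|\ge\frac{\delta(z)}5\ge\frac1{10\lambda(z)}.$$

(c) If $|z_t|>1$, then $|z_{t+1}|<|z_t|$ by (1). If $|z_t|\le1$, then $\delta(z_t)\le2$, because the other roots lie outside $U$. In that case (H2) gives $|z_{t+1}|\le2e^{2\tau}$. Finally, $|z_0|\le6\le2e^{2\tau}$.

(d) By part (a), the orbit reaches $\{h\le1\}$ within $2\tau+3$ steps after time $T$. There $|w|<1/2$, and (H4) gives $|\varphi(w)-\alpha|\le32|w|$. Each further step replaces $|w|$ by at most $|w|^2$. ∎

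### C.2 Proof of Lemma 2

Let $\beta$ be a root with $|z_{T'}-\beta|\le\eta$. We construct an annulus around $\beta$ on which the inner roots attract like a multiple root. The radius is selected by the device known in function theory as a Pólya peak.

**Choice of the annulus.** Let $K=120\tau$. Let $0=\rho_1\le\dots\le\rho_d$ be the distances from $\beta$ to the roots, and put $m(r)=\#\{i:\rho_i\le r\}$. Choose $r\ge\eta$ to maximize $m(r)r^{-1/K}$, and write $m=m(r)$. The maximum is attained because $m(\cdot)$ is a bounded, nondecreasing, right-continuous step function. Comparison with the radii $\eta$ and $\rho_{m+i}$ gives
$$r\le\eta\,d^K,\qquad \rho_{m+i}\ge r(1+i/m)^K\quad(1\le i\le d-m).$$
Set $r'=r(1+1/m)^{K/2}$, so that $r'\le\eta(2d)^K$.

**The Newton map on the annulus.** Let $r<|z-\beta|\le r'$, and put
$$q=(z-\beta)\frac{p'(z)}{p(z)}=\sum_{l=1}^d\frac{z-\beta}{z-\alpha_l}.$$
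Each of the $m$ inner roots contributes a term with real part at least $1/2$, and $\beta$ itself contributes $1$. For the outer roots, Bernoulli's inequality gives
$$\frac{\rho_{m+i}}{|z-\beta|}\ge(1+i/m)^{K/2}\ge1+\frac{Ki}{2m}.$$
Their terms therefore have total modulus at most $\sum_{i\le d}2m/(Ki)\le m/4$. It follows that $\operatorname{Re}q\ge1/2+m/4$. Since $N(z)-\beta=(z-\beta)(1-1/q)$, we obtain
$$|N(z)-\beta|<|z-\beta|,\qquad\Big|\frac{p'(z)}{p(z)}\Big|\ge\frac m{4|z-\beta|}. \tag{7}$$

**Trapping.** By (7) and Lemma 1(b), a curve in $\{h\ge1\}$ that crosses the annulus has hyperbolic length at least
$$\frac m{40}\log\frac{r'}r\ge\frac{K\log2}{80}>\tau.$$
Thus, for $t<T$, a step starting in $\{|z-\beta|\le r\}$ cannot cross the annulus. A step starting in the annulus moves closer to $\beta$. Hence $|z_t-\beta|\le r'$ for $T'\le t\le T$.

Next, $|z_T-\alpha|\le e^{2\tau+4}r'$. This is immediate if $\beta=\alpha$. Otherwise $\beta\notin U$, so $\delta(z_T)\le r'$, and (H2) applies. For $T'\le t\le T$, we deduce that $|z_t-\alpha|\le(2+e^{2\tau+4})r'$.

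For $t>T$ we have $h(z_t)\le h(z_T)$, and (H4) gives
$$|z_t-\alpha|\le e^{2h(z_T)}|z_T-\alpha|\le e^{4\tau+8}r'.$$
Both bounds are at most $3e^{4\tau+8}\eta(2d)^K=\varepsilon/2$. ∎

### C.3 Proof of Lemma 3

Fix $t<T'$, and let $\ell=\frac12\min\{|z_{t+1}-z_t|,\,1/\sigma(z_t)\}$. Define
$$W_t=\{z\in U:\ \operatorname{dist}_U(z,\gamma_t)<1,\ |z-z_t|<\ell\}.$$
Since $1/\sigma(z_t)\le|z_t-\alpha_i|$ for each $i$, every $z\in W_t$ satisfies
$$\tfrac12|z_t-\alpha_i|\le|z-\alpha_i|\le\tfrac32|z_t-\alpha_i|.$$
Hence $\sigma\ge\frac23\sigma(z_t)$ on $W_t$. Moreover $W_t\subset\mathcal A$, by the definition of $T'$ and Lemma 1(c).

**Area of $W_t$.** For $r\in(\ell/2,\ell)$, let $g(r)$ be the length of $W_t\cap\{|z-z_t|=r\}$. The curve $\gamma_t$ meets this circle. At any intersection point $\zeta$, applying (H3) with $\theta=1/3$ gives $g(r)\ge\min\{2\delta(\zeta)/3,\pi\ell\}$. By (H2),
$$\frac1{g(r)}\le3\lambda(\zeta)+\frac1{\pi\ell}.$$
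Since $\gamma_t$ crosses all these circles and has hyperbolic length at most $\tau$, it follows that $\int_{\ell/2}^{\ell}dr/g(r)\le4\tau$. By the Cauchy–Schwarz inequality, the area of $W_t$ is at least $\ell^2/(16\tau)$. Therefore
$$\int_{W_t}\sigma^2\,dA\ge\frac{\min\{s_t,1\}^2}{144\,\tau}.$$

**Overlap.** If $z\in W_t$, then $|h(z)-h(z_t)|<\tau+1$. By Lemma 1(a), each point therefore lies in at most $4\tau+5\le9\tau$ of the sets $W_t$. Summing over $t<T'$ proves the lemma. ∎

### C.4 Proof of Lemma 4

**Distant points with short steps.** This part follows Hubbard et al. (2001). The map $B=\varphi^{-1}\circ N\circ\varphi$ is proper, so it is a Blaschke product of some degree $k+1\in[2,d]$. It has superattracting fixed points at $0$ and $\infty$. Its other $k$ fixed points lie on the unit circle and have real multipliers $\mu_i\ge2$.

The fixed point formula for rational maps states that $\sum1/(1-\mu)=1$, summed over all fixed points, when no multiplier equals one (Milnor, 2006, §12). Here it gives $\sum_{i=1}^k1/(\mu_i-1)=1$. Hence some fixed point $\xi$ on the circle has multiplier $\mu\le k+1\le d$.

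As $r\uparrow1$, the hyperbolic distance between $r\xi$ and $B(r\xi)$ tends to $\log\mu$. So the points $z=\varphi(r\xi)$ eventually satisfy $\operatorname{dist}_U(z,N(z))\le\tau_0$.

These points tend to infinity. Indeed, a finite accumulation point would lie on $\partial U$. By (H2), it would also be a zero of $p/p'$, and thus a root. This is impossible, since each root is interior to its own basin.

**Passing to the grid.** Take such a point $z_0$ with $|z_0|\ge2$. By (1), there is a time $t$ with $|z_{t+1}|<2\le|z_t|$. At that time $|z_t|\le2+6/d$ and $|z_{t+1}-z_t|\ge1/d$.

The geodesic from $z_t$ to $z_{t+1}$ has hyperbolic length at most $\tau_0$. It therefore contains a point $\zeta$ with $|\zeta-z_t|\le1/d$ and $\lambda(\zeta)\le d\tau_0$. By (H2), $\delta(\zeta)\ge1/(2d\tau_0)$. By (H1),
$$\operatorname{dist}_U(\zeta,N(\zeta))\le\operatorname{dist}_U(\zeta,z_{t+1})+\operatorname{dist}_U(z_t,\zeta)\le\tau_0.$$

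Let $z$ be a lattice point nearest to $\zeta$. Then $|z-\zeta|\le1/(6d\tau_0)\le\delta(\zeta)/3$. Hence $z\in\mathcal S_d\cap U$ and $\delta(z)\ge1/(3d\tau_0)$. Finally, (H3) and (H1) give $\operatorname{dist}_U(z,N(z))\le\tau_0+2\log2\le3+\log d$. ∎

## Appendix D. Proofs of corollaries

### D.1 Proof of Corollary 1

Apply (3) at accuracy $\varepsilon_0=\Delta/(8d)$. At this accuracy,
$$\sum_jH_j(\varepsilon_0)=\log\frac1{|\operatorname{Disc}p|}+d\log\frac1{\varepsilon_0}.$$
If $y=|z-\alpha_j|\le\varepsilon_0$, then $(z-\alpha_j)p'(z)/p(z)=1+u$, where
$$|u|\le\frac{(d-1)y}{\Delta-y}\le\frac{dy}\Delta\le\frac18.$$
Hence $|N(z)-\alpha_j|=y|u|/|1+u|\le2dy^2/\Delta$. The quantity $2dy/\Delta$ starts at no more than $1/4$, and each step replaces it by at most its square. So each orbit needs at most $C\log\log(1/\varepsilon)$ further steps. Both claims follow on using $\log^4d\le Cd$. ∎

### D.2 Proof of Corollary 2

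A union bound gives $\mathbb P(\Delta\le r)\le d^2Ar^a$. Thus $\log(2/\Delta)\le C_{A,a}\log d$ with probability at least $1-1/(2d)$.

For $i\ne j$, the variables $\log(1/|\alpha_i-\alpha_j|)$ have second moments bounded in terms of $A$ and $a$. Two of them are independent unless they share an index. Their average therefore has bounded mean and variance at most $C_{A,a}/d$. By Chebyshev's inequality, $\log(1/|\operatorname{Disc}p|)\le C_{A,a}d^2$ with probability at least $1-1/(2d)$. Corollary 1 now gives the result. ∎
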